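\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\hSigma}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\btZ}{\widetilde{\mathbf{Z}}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\hbn}{\widehat{\beta}^n}
\newcommand{\hbu}{\widehat{\beta}^u}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\begin{document}
\title{A Short Proof for De-biased Regression with Compositional Data}
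\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression on microbiome compositions leads to high-dimensional linear models
whose coefficients obey linear constraints. Inference in these models rests on a
theorem of Shi, Zhang and Li, which writes the error of a de-biased estimator as
a Gaussian vector plus a uniformly small remainder. This paper gives a short,
self-contained proof of that theorem. The main step is one application of the
rearrangement inequality. It takes the place of the restricted orthogonality
constants and the two external lemmas about them in the original proof. The
estimation error is then bounded by maximizing a quadratic in one variable, with
no cone condition and no Lagrange multipliers. The assumptions and the
probability bound are unchanged, and the factor $k_0(\tau k_0+1)$ in the bound on
the remainder is reduced to $k_0\tau$.
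\end{abstract}

\noindent{\bf Keywords:\/} Constrained Lasso; De-biased estimator; Log-contrast
model; Rearrangement inequality; Restricted isometry property.

\section{Introduction}

Sequencing studies of the microbiome report the proportions of bacterial taxa in
each sample. When the logarithms of these proportions serve as covariates, the
fit should not depend on the total by which the counts were divided. The
log-contrast model of \citet{AB84} achieves this by requiring the coefficients to
sum to zero, and \citet{Lin14} studied its $\ell_1$ penalized estimation in high
dimensions.

\citet{SZL16} allowed several linear constraints and developed confidence
intervals for the coefficients. They adapted the de-biasing method of
\citet{JM14}, which is related to those of \citet{ZZ14} and \citet{vdG14}. Their
main result, Theorem~1, states that the scaled error of the de-biased estimator
is Gaussian up to a remainder of order $s\log p/\sqrt n$. The method was later
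extended to generalized linear models by \citet{Lu19}.

The difficult part of that theorem is an $\ell_1$ error bound for the constrained
Lasso under a particular restricted isometry property (RIP). The original proof
places the error in a cone, and then bounds its image under the Gram matrix by
projecting a Lagrange multiplier out of the optimality conditions. It controls a
cross term by Lemma~5.1 of \citet{CZ13}, which involves a restricted
orthogonality constant, and converts that constant to RIP constants by a lemma of
\citet{Kang16}.

The standard short argument for RIP bounds cuts the error into blocks of size $s$
\citep{JN11,FR13,BSS26}. In the usual symmetric notation it needs
$\delta_{2s}<1/3$, whereas the theorem allows values up to $1/2$. The wider range
is covered by the finer block estimates of \citet{AS14} and by the sparse convex
decompositions of \citet{CZ14}, and \citet{Zhang26} recently obtained the sharp
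RIP threshold for the Lasso without linear constraints. These works aim at larger
thresholds than are needed here, and use additional tools to reach them.

This paper shows that the error need not be cut into blocks or written as a
mixture of sparse vectors. The centered Gram matrix is applied to the $s$ largest
entries of the error, and the \emph{resulting} vector is sorted. A single
principal submatrix of order at most $2s$ then controls all of its entries, and
the constant that comes out is exactly the one in the condition of \citet{SZL16}.
Beyond linear algebra, the complete proof uses only the Cauchy--Schwarz,
rearrangement and Markov inequalities and the Gaussian tail bound.

Sections~\ref{models} and~\ref{estimation} describe the model and the penalized
estimator. Section~\ref{theory} states the theorem, and Section~\ref{discussion}
compares the argument with earlier ones. All proofs are in the Appendix.

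\section{Regression Model with Linear Constraints}\label{models}

The setting and the numbering of the conditions follow \citet{SZL16}. The model
is
\begin{equation}\label{eq:model}
Y=\bZ\beta+\epsilon,\qquad \bC^\top\beta=0,\qquad
\epsilon\mid\bZ\sim N(0,\sigma^2\bI_n),
\end{equation}
where $\bZ\in\R^{n\times p}$ has independent, identically distributed, centered
rows, $p\ge2$, $\sigma>0$, and $\bC\in\R^{p\times r}$ has orthonormal columns.
The vector $\beta$ is $s$-sparse, meaning that it has at most $s$ nonzero entries,
with $1\le s\le p$. The log-contrast model has $\bC=1_p/\sqrt p$, and a model for
$r$ subcompositions has one such column for each group of taxa.

Write
$$\bQ=\bI_p-\bC\bC^\top,\qquad \btZ=\bZ\bQ,\qquad \hSigma=\btZ^\top\btZ/n .$$
The matrix $\bQ$ is the orthogonal projection onto the vectors that satisfy the
constraints. Hence $Y=\btZ\beta+\epsilon$ and $\bQ\hSigma=\hSigma$.

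\section{Penalized Estimation}\label{estimation}

For a matrix, $\|\cdot\|_\infty$ denotes the $\ell_\infty$ operator norm. The
conditions on the constraints are as follows.

\begin{condition}\label{cond1}
$\|\bQ\|_\infty\le k_0$.
\end{condition}
\begin{condition}\label{cond2}
$\bQ_{ii}>0$ for every $i$.
\end{condition}

Condition~\ref{cond2} is used only to ensure that $\bQ\ne0$. Then $\bQ$ has the
eigenvalue one, so $k_0\ge1$. For $\lambda>0$, the constrained Lasso estimator is
any
\begin{equation}\label{eq:lasso}
\hbn\in\argmin_{v:\ \bC^\top v=0}
\left\{\frac1{2n}\|Y-\btZ v\|_2^2+\lambda\|v\|_1\right\}.
\end{equation}

\section{The De-biased Estimator and Its Distribution}\label{theory}

\subsection{The de-biased estimator}

Given $\gamma>0$, for $i=1,\dots,p$ let $m_i$ solve
\begin{equation}\label{eq:opt}
\mbox{minimize } m^\top\hSigma m\quad\mbox{subject to}\quad
\|\hSigma m-\bQ e_i\|_\infty\le\gamma ,
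\end{equation}
where $e_i$ is the $i$th coordinate vector. The solution is chosen as a
measurable function of $\bZ$, with $m_i=0$ if the program is infeasible. Put
$\bM=(m_1,\dots,m_p)^\top$, $\tM=\bQ\bM\bQ$ and
\begin{equation}\label{eq:debias}
\hbu=\hbn+\frac1n\tM\btZ^\top(Y-\btZ\hbn).
\end{equation}

Let $\bSigma=\Exp\hSigma$, let $\bOmega$ be its Moore--Penrose inverse, and let
$\widetilde Z_1^\top$ be the first row of $\btZ$.

\begin{condition}\label{cond3}
The $p-r$ eigenvalues of $\bSigma$ on the range of $\bQ$ lie in
$[C_{\min},C_{\max}]\subset(0,\infty)$. In particular,
$\bOmega\bSigma=\bSigma^{1/2}\bOmega^{1/2}=\bQ$.
\end{condition}
\begin{condition}\label{cond4}
The vector $\xi=\bOmega^{1/2}\widetilde Z_1$ has sub-Gaussian norm at most
$\kappa$, that is, $(\Exp|x^\top\xi|^q)^{1/q}\le\kappa\sqrt q\,\|x\|_2$ for all
$x\in\R^p$ and $q\ge1$.
\end{condition}

Let $\cF$ be the event, determined by $\bZ$, that all $p$
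programs~\eqref{eq:opt} are feasible.

\begin{lemma}\label{th:feasible}
Under Conditions~\ref{cond3} and~\ref{cond4}, if $\gamma=c\sqrt{(\log p)/n}$ with
any $c>0$, then
$$\Prob(\cF^c)\le2p^{-c''},\qquad
c''=\frac{c^2C_{\min}}{24e^2\kappa^4C_{\max}}-2 .$$
\end{lemma}

\subsection{Asymptotic distribution}

Put $\bA=\btZ/\sqrt n$, so that $\hSigma=\bA^\top\bA$. The RIP constants
$\delta^-$ and $\delta^+$ of order $2s$ are the minimum and the maximum of
$\|\bA v\|_2^2$ over all $2s$-sparse vectors $v$ with $\|v\|_2=1$. Fix constants
$\tau,\phi_0>0$.

\begin{condition}\label{cond5}
$(3\tau-1)\delta^--(\tau+1)\delta^+\ge4\tau\phi_0$.
\end{condition}

\begin{theorem}\label{th:main}
In model~\eqref{eq:model}, the estimator~\eqref{eq:debias} satisfies
$\sqrt n(\hbu-\beta)=B+\Delta$, where
$$B\mid\bZ\sim N(0,\sigma^2\tM\hSigma\tM^\top),\qquad
\Delta=\sqrt n(\tM\hSigma-\bQ)(\beta-\hbn).$$
Suppose also that Conditions~\ref{cond1}--\ref{cond4} hold, and that
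$\lambda=\tau\tilde c\sigma\sqrt{(\log p)/n}$ and $\gamma=c\sqrt{(\log p)/n}$
with $c,\tilde c>0$. Let $c''$ be as in Lemma~\ref{th:feasible}, and put
$$R=\frac{c\tilde c\,k_0\tau}{\phi_0}\cdot\frac{\sigma s\log p}{\sqrt n},\qquad
K=\max_i\hSigma_{ii}^{1/2},\qquad c'=\frac{\tilde c^2}{2K^2}-1 .$$
Then, for every design in $\cF$ that satisfies Condition~\ref{cond5},
\begin{equation}\label{eq:conditional}
\Prob\{\|\Delta\|_\infty>R\mid\bZ\}\le2p^{-c'} .
\end{equation}
Consequently, with $p^{-c'}$ read as zero when $K=0$,
\begin{equation}\label{eq:unconditional}
\Prob\{\|\Delta\|_\infty>R\mbox{ and Condition~\ref{cond5} holds}\}
\le2\,\Exp p^{-c'}+2p^{-c''} .
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{SZL16}. Their threshold has $\tau k_0+1$ where
$R$ has $\tau$, so it is larger than $R$. They assume Condition~\ref{cond5}
outright and treat $K$ as a constant, in which case~\eqref{eq:unconditional} is
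their bound $2p^{-c'}+2p^{-c''}$. Both $K$ and Condition~\ref{cond5} depend on
$\bZ$, and the statement above makes this explicit. Two misprints in their arXiv
text have been corrected to agree with their proofs: the factor $\tau$ in
$\lambda$ appears there as $r$, and the definition of $\bSigma$ omits the
factor $1/n$.

\section{Discussion}\label{discussion}

The simplification comes mainly from Lemma~\ref{th:sort} in the Appendix. Write
$\delta^\pm=a\pm d$ and $\rho=(\tau-1)/(2\tau)$, so that Condition~\ref{cond5}
reads $\rho a-d\ge\phi_0$. If $u$ consists of the $s$ largest entries of $h$, the
lemma bounds $a\|u\|_1-d\|h\|_1$ by a multiple of $\|\bA h\|_2$. The closest
earlier argument is the block decomposition in \citet{JN11} and
\citet[Theorem~6.9]{FR13}. Like the proof of \citet{SZL16} and the present one, it
starts from $\langle\bA u,\bA h\rangle$. It yields the coefficient $a-d$ in place
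of $a$, and therefore needs $d/a<\rho/(1+\rho)$. Condition~\ref{cond5} guarantees
only $d/a<\rho$. Sorting closes this gap.

The individual ingredients are known. The bound for the centered Gram matrix on a
union of two supports is standard in the analysis of thresholding algorithms
\citep[Chapter~6]{FR13}. Splitting a sum of sorted products at the index $s$ is
familiar from work on the $k$-support norm \citep{AFS12} and on Slope
\citep{BLT18}. The first-order form of the basic inequality is used by
\citet{KLT11}, among others, and \citet{Zhang26} also avoids the usual enlarged
cone in an RIP analysis of the Lasso. The splitting into $B$ and $\Delta$ and the
use of $\bOmega$ to show feasibility are those of \citet{JM14} and \citet{SZL16}.
The proof of Lemma~\ref{th:feasible} is Bernstein's classical moment calculation.
The contribution of this paper is the sorting proof of Lemma~\ref{th:sort} and the
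short route from it to the theorem.

The argument also gives slightly more than the original one. The $\ell_1$ error
bound in Theorem~\ref{th:l1} is $s\lambda/\phi_0$, compared with
$s\lambda(k_0+1/\tau)/\phi_0$ in \citet{SZL16}. Its proof uses only that the
constraint set is convex and contains $\beta$, so the bound also holds under sign
or order constraints. In addition, Lemma~\ref{th:feasible} is proved for every
$c>0$, while the original calculation restricts $c$ to at most a constant multiple
of $\sqrt{n/\log p}$.

\section*{Appendix}

Throughout, $a=(\delta^++\delta^-)/2$ and $d=(\delta^+-\delta^-)/2$. For
$x\in\R^p$, let $x_1^*\ge\dots\ge x_p^*$ be the absolute values of its entries in
decreasing order. The rearrangement inequality \citep[Section~10.2]{HLP52} gives
$|x^\top y|\le\sum_jx_j^*y_j^*$. It holds because putting an oppositely ordered
pair into the same order cannot decrease the sum of products.

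Two deterministic results precede the proof of Theorem~\ref{th:main}.

\begin{lemma}\label{th:sort}
Let $h\in\R^p$, and let $u$ agree with $h$ on $s$ entries of largest absolute
value and vanish elsewhere. Then
$$a\|u\|_1-d\|h\|_1\le\sqrt{s\delta^+}\,\|\bA h\|_2 .$$
\end{lemma}

{\noindent\bf Proof.}
Assume $h\ne0$, and put $w=(\hSigma-a\bI_p)u$. Let $T$ consist of the support of
$u$ and the positions of $s$ entries of $w$ of largest absolute value. Since
$|T|\le2s$, the symmetric $T\times T$ submatrix of $\hSigma-a\bI_p$ has its
eigenvalues in $[-d,d]$. This submatrix maps $u_T$ to $w_T$, so
$$\sqrt s\,w_s^*\le\Big(\sum_{j\le s}(w_j^*)^2\Big)^{1/2}\le\|w_T\|_2
\le d\|u\|_2 .$$
By rearrangement, followed by Cauchy--Schwarz on the first $s$ terms,
$$|w^\top h|\le\sum_{j\le s}w_j^*h_j^*+w_s^*\sum_{j>s}h_j^*
\le d\|u\|_2\Big(\|u\|_2+\frac{\|h-u\|_1}{\sqrt s}\Big).$$
Now $a\|u\|_2^2=a\,u^\top h=\langle\bA u,\bA h\rangle-w^\top h$ and
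$\|\bA u\|_2\le\sqrt{\delta^+}\|u\|_2$. Multiplying by $\sqrt s/\|u\|_2$ gives
$$(a-d)\sqrt s\,\|u\|_2\le\sqrt{s\delta^+}\,\|\bA h\|_2+d\|h-u\|_1 .$$
The lemma follows because $a-d\ge0$, $\sqrt s\|u\|_2\ge\|u\|_1$ and
$\|h-u\|_1=\|h\|_1-\|u\|_1$. \hfill$\square$

\begin{theorem}\label{th:l1}
If Condition~\ref{cond5} holds and
$\|\btZ^\top\epsilon\|_\infty\le n\lambda/\tau$, then
$\|\hbn-\beta\|_1\le s\lambda/\phi_0$.
\end{theorem}

{\noindent\bf Proof.}
Let $h=\hbn-\beta$, let $u$ be as in Lemma~\ref{th:sort}, and put
$x=\|\bA h\|_2$ and $\rho=(\tau-1)/(2\tau)$. For $0<t\le1$, the vector $\hbn-th$
satisfies the constraints, has residual $\epsilon-(1-t)\btZ h$, and has $\ell_1$
norm at most $(1-t)\|\hbn\|_1+t\|\beta\|_1$. Compare it with the minimizer $\hbn$
in~\eqref{eq:lasso}, divide by $t$ and let $t\downarrow0$, to obtain
$$x^2\le\frac1n\epsilon^\top\btZ h+\lambda(\|\beta\|_1-\|\hbn\|_1).$$
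The first term on the right is at most $\lambda\|h\|_1/\tau$. If $S$ is the
support of $\beta$, then
$\|\beta\|_1-\|\hbn\|_1\le\|h_S\|_1-\|h_{S^c}\|_1\le2\|u\|_1-\|h\|_1$. Hence
$$\rho\|h\|_1\le\|u\|_1-\frac{x^2}{2\lambda}.$$
Substituting $\delta^\pm=a\pm d$ in Condition~\ref{cond5} gives
$\phi_0\le\rho a-d$, and in particular $a>0$. By the last display and
Lemma~\ref{th:sort},
$$\phi_0\|h\|_1\le a\|u\|_1-d\|h\|_1-\frac{ax^2}{2\lambda}
\le\sqrt{s\delta^+}\,x-\frac{ax^2}{2\lambda}
\le\frac{s\lambda\delta^+}{2a}\le s\lambda ,$$
where the third step maximizes over $x$ and the fourth uses $\delta^+\le2a$.
\hfill$\square$

\bigskip
{\noindent\bf Proof of Theorem~\ref{th:main}.}
With $h=\hbn-\beta=\bQ h$, definition~\eqref{eq:debias} becomes
$$\sqrt n(\hbu-\beta)=n^{-1/2}\tM\btZ^\top\epsilon-\sqrt n(\tM\hSigma-\bQ)h .$$
This is $B+\Delta$, and $B=n^{-1/2}\tM\btZ^\top\epsilon$ has the stated normal
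distribution given $\bZ$.

Fix a design in $\cF$ that satisfies Condition~\ref{cond5}. Since
$\bQ\hSigma=\hSigma$, we have $\tM\hSigma-\bQ=\bQ(\bM\hSigma-\bQ)$.
By~\eqref{eq:opt}, every entry of $\bM\hSigma-\bQ$ is at most $\gamma$ in
absolute value. Thus, whenever $\|\btZ^\top\epsilon\|_\infty\le n\lambda/\tau$,
Condition~\ref{cond1} and Theorem~\ref{th:l1} give
$$\|\Delta\|_\infty\le\sqrt n\,k_0\gamma\|h\|_1
\le\sqrt n\,k_0\gamma s\lambda/\phi_0=R .$$
Given $\bZ$, each entry of $\btZ^\top\epsilon$ is centered normal with variance at
most $n\sigma^2K^2$, so
$$\Prob\{\|\btZ^\top\epsilon\|_\infty>n\lambda/\tau\mid\bZ\}
\le2p\exp\Big(-\frac{\tilde c^2\log p}{2K^2}\Big)=2p^{-c'} .$$
This proves~\eqref{eq:conditional}. Averaging over $\bZ$ and adding the bound on
$\Prob(\cF^c)$ from Lemma~\ref{th:feasible} proves~\eqref{eq:unconditional}.
\hfill$\square$

\bigskip
{\noindent\bf Proof of Lemma~\ref{th:feasible}.}
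Put $b=2e\kappa^2\sqrt{C_{\max}/C_{\min}}$. The $j$th entry of
$\hSigma\bOmega e_i$ is the average of $n$ independent copies of
$$W=(e_i^\top\bOmega\widetilde Z_1)(e_j^\top\widetilde Z_1)
=(e_i^\top\bOmega^{1/2}\xi)(e_j^\top\bSigma^{1/2}\xi),
\qquad \Exp W=\bQ_{ij}.$$
For integers $k\ge1$, Cauchy--Schwarz and Conditions~\ref{cond3}
and~\ref{cond4}, with $q=2k$, give $\Exp|W|^k\le(kb/e)^k\le k!\,b^k$.

If $\gamma>b$, then $|\bQ_{ij}|\le\Exp|W|<\gamma$ for all $i,j$, and $m=0$ is
feasible in every program. Suppose that $\gamma\le b$. For $|t|\le1/(3b)$,
$$\Exp e^{tW}\le1+t\bQ_{ij}+\sum_{k\ge2}(|t|b)^k
\le\exp\Big(t\bQ_{ij}+\frac32t^2b^2\Big).$$
Markov's inequality for the exponential of the sum, with $t=\pm\gamma/(3b^2)$,
yields
$$\Prob\{|(\hSigma\bOmega e_i-\bQ e_i)_j|>\gamma\}
\le2\exp\Big(-\frac{n\gamma^2}{6b^2}\Big)=2p^{-c''-2}.$$
Summing over the $p^2$ pairs $(i,j)$ shows that, with probability at least
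$1-2p^{-c''}$, the vector $\bOmega e_i$ is feasible in the $i$th program for
every~$i$. \hfill$\square$

\end{document}
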